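# Learning unitaries from quadratically fewer training data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit can be fitted to a target unitary using pairs of input and output states. For a circuit with $T$ trainable gates and unentangled inputs, the known general guarantees require a number $N$ of training pairs that grows linearly in $T$. We prove that the correct order is $\sqrt T$. When the inputs are random computational-basis and Hadamard-basis states, a suitable learner attains prediction error $\tilde{\mathcal O}(T/N^2)$, independently of the number of qubits. This rate is optimal up to a logarithm. The guarantee extends to targets outside the model and to a broad class of label noise. With Haar-random product inputs, $4\sqrt T+1$ pairs determine a target in the model exactly, and for almost every such target any circuit with zero training error is correct. In contrast, bounding the gap between training and prediction error uniformly over the model requires $\tilde\Omega(T)$ product states.

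## I. Introduction

How many examples does it take to learn a model of a given size? The usual answer in statistical learning theory is about one example per parameter. Caro et al. [1] established this answer for variational quantum machine learning. They showed that a model with $T$ trainable local gates, trained on $N$ examples, has generalization error $\mathcal O(\sqrt{T\log T/N})$.

A central application is unitary compiling, where each example consists of a state $|\psi\rangle$ and its image $U|\psi\rangle$ under the target. Later work showed that product inputs suffice to predict the action of $U$ on entangled states [2, 3]. Together these results underlie methods for dynamical simulation [4], tensor-network compilation [5] and circuit synthesis [6]. The general guarantee on the amount of product-state data has remained $N=\tilde{\mathcal O}(T)$.

There are signs that this is not the true requirement. The numerical experiments of Ref. [1] compiled the quantum Fourier transform from far fewer states than the theory predicts, and the authors asked whether favorable input distributions admit better bounds. The no-free-lunch theorem for unitaries [7, 8] forces only $N=\Omega(\sqrt T)$, since an arbitrary $k$-qubit unitary takes about $4^k$ gates and is determined by about $2^k$ examples.

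In this work we close the gap. The square-root behavior of the full unitary group holds for *every* circuit architecture, on any number of qubits, with product inputs. We prove it for approximate compiling, where the optimal error is $\tilde\Theta(T/N^2)$, for estimating the whole cost landscape, and for exact compiling. We also show that a circuit with $\tilde{\mathcal O}(N)$ trainable gates can memorize any $N$ product inputs. The improvement therefore cannot be obtained by tightening the uniform bound of Ref. [1].

The gain comes from unitarity. Each *pair* of examples obeys the constraint $\langle U\psi|U\phi\rangle=\langle\psi|\phi\rangle$, and we show that these pairs are as useful as $N^2$ separate examples. A quadratic saving of a related kind was discovered by Amsel et al. [9] for matrices accessed through adaptive, dense queries to both the matrix and its transpose. Here the examples are passively sampled, unentangled, and involve only $U$.

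Throughout, we count training pairs whose states are given by classical descriptions, as in classical compilers. This differs from counting runs of a quantum device, where a linear dependence on $T$ is unavoidable [10].

## II. Results

### A. Framework

Let $d=2^n$. We write $\tau(A)=\operatorname{Tr}[A]/d$ and $\|A\|_2^2=\tau(A^\dagger A)$, and we use $\|\cdot\|$ for the Euclidean and spectral norms.

A quantum machine learning model (QMLM) is an $n$-qubit circuit with $T$ trainable two-qubit unitaries, each used at most $M$ times, interleaved with arbitrary fixed unitaries. We allow a choice among $G$ architectures. This is the unitary case of the framework of Ref. [1]. Let $\mathcal V$ be the set of unitaries the model can implement, multiplied by arbitrary global phases.

The two-qubit unitaries have an $\varepsilon$-net of size $(6/\varepsilon)^{32}$ in spectral norm [1]. Taking $\varepsilon=1/(2MTN)$ for each gate, together with $7N$ global phases, gives a $1/N$-net $\mathcal C\subset\mathcal V$ with
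$$
1\le H:=\log|\mathcal C|\in\mathcal O\big(T\log(MTN)+\log G\big).\tag{1}
$$

We measure accuracy by the process infidelity $D^2$, where
$$
D(U,V)=\sqrt{1-|\tau(U^\dagger V)|^2}.
$$
As the trace distance between Choi states, $D$ is a metric on unitaries modulo phase. It satisfies $D(U,V)\le\|U-V\|_2$. By Jensen's inequality, $D^2$ bounds the mean output infidelity on every test ensemble with average state $I/d$, including Haar-random states.

A *two-basis training set* consists of $N\ge4$ independent examples $(\psi,\chi)$, with $N$ even. Half are drawn from a distribution $P_Z$ under which $\psi$ is uniform in $\{|0\rangle,|1\rangle\}^{\otimes n}$. The other half are drawn from $P_X$, under which $\psi$ is uniform in $\{|+\rangle,|-\rangle\}^{\otimes n}$. Each label $\chi$ is a unit vector known only up to phase. The prediction error is
$$
R(V)=\mathbb E\big[1-|\langle\chi|V\psi\rangle|^2\big]
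$$
under the equal mixture of $P_Z$ and $P_X$. The training error is the corresponding sample average.

Labels are *exact* if $\chi=U\psi$ up to phase for some unitary $U$, which need not lie in $\mathcal V$. In that case
$$
\tfrac12D(U,V)^2\le R(V)\le D(U,V)^2.\tag{2}
$$
The first inequality is Hofmann's bound [11]. It holds because the mean fidelities in the two bases are the Pauli weights of $U^\dagger V$ on $\{I,Z\}^{\otimes n}$ and $\{I,X\}^{\otimes n}$, and these sets share only the identity.

More generally, we call the data *$\kappa$-flat* if
$$
\mathbb E\,|\chi\rangle\langle\chi|\le\kappa I/d\quad\text{under both }P_Z\text{ and }P_X.\tag{3}
$$
Necessarily $\kappa\ge1$. Exact labels are $1$-flat. They remain so under isotropic errors of any size, and under random unitary errors that are independent of the input. Arbitrary errors of norm at most $2^{-n/2}$ give $\kappa\le4$.

### B. Analytical results

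Our main result is the following. The letters $C$ and $c$ denote positive universal constants.

**Theorem 1 (Square-root law).** *For every QMLM and every $\kappa$, there is a learner that maps a two-basis training set of size $N$ to some $\hat V\in\mathcal V$ with the following property. For all $\kappa$-flat data and every $V\in\mathcal V$,*
$$
\mathbb E\,D(\hat V,V)^2\le C\Big(\kappa^2R(V)+\frac{\kappa H}{N^2}\Big).\tag{4}
$$
*In particular, for exact labels from an arbitrary unitary $U$,*
$$
\mathbb E\,D(\hat V,U)^2\le C\Big(\min_{V\in\mathcal V}D(V,U)^2+\frac{T\log(MTN)+\log G}{N^2}\Big).\tag{5}
$$

**Remark 1.** For a target in the model, $N=\tilde{\mathcal O}(\sqrt{T/\varepsilon})$ examples give infidelity $\varepsilon$. Confidence $1-\delta$ costs a factor $\mathcal O(\log(1/\delta))$: run the learner on disjoint batches and keep the output with the smallest median distance to the others. If only $K$ gates need to move from a fixed initialization, one can regard each choice of $K$ gates as an architecture. The requirement then becomes $\tilde{\mathcal O}(\sqrt{K/\varepsilon})$.

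Theorem 1 loses a constant factor against the best circuit, which matters when the target is far from the model. The next result removes this factor. It replaces the training error by a corrected cost function that is accurate at all parameter settings at once.

**Theorem 2 (The whole cost landscape).** *From a two-basis training set with exact labels from an arbitrary unitary $U$, one can compute a function $\tilde R$ such that, with probability at least $0.9$,*
$$
\sup_{V\in\mathcal V}\big|\tilde R(V)-D(U,V)^2\big|\le C\min\Big\{\Big(\frac H{N^2}\Big)^{1/6},\ \frac HN\Big\}.\tag{6}
$$

Thus $\tilde{\mathcal O}(\sqrt T)$ product states determine the landscape to any fixed accuracy, and any optimizer may be run on $\tilde R$. Up to logarithms, Eq. (6) improves on $\sqrt{T/N}$ wherever either bound is nontrivial.

We next consider exact compiling. An *algebraic ensemble* consists of the normalized states $\psi(z)$, where $\psi:\mathbb C^q\to\mathbb C^d$ is a complex polynomial map whose image spans $\mathbb C^d$, and $z$ has a probability density. Examples are products of Haar-random qubit states, and matrix product states of any bond dimension with complex Gaussian entries. Let $p\le15T+1$ be the real dimension of $\mathcal V$.

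**Theorem 3 (Exact compiling).** *Draw $N\ge\lfloor\sqrt p\rfloor+1$ independent inputs from an algebraic ensemble, with exact labels from $U\in\mathcal V$. In particular, $N\ge4\sqrt T+1$ suffices.*

1. *There is a decoder that, for every $U\in\mathcal V$, recovers $U$ up to phase with probability one.*
2. *Suppose the architecture is fixed. For Haar-almost every choice of the target's gates, with probability one, every $V\in\mathcal V$ with zero training error equals $U$ up to phase.*

The second statement applies to ordinary training whenever it reaches a global minimum. The threshold cannot be lowered by more than one, since a universal architecture has $p=d^2$ and needs at least $d$ inputs.

Finally, we show that the law is optimal and that it lies beyond the reach of uniform generalization bounds.

**Theorem 4 (Lower bounds).** *Each statement below holds for some fixed architecture with $M=1$, with exact labels from a target in the model.*

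1. *For all $T$ and $n$, there is a QMLM with at most $T$ trainable gates such that every learner given $1\le N\le c\min\{\sqrt T,2^n\}$ product inputs, chosen independently of the target, has $\mathbb E\,D(\hat V,U)^2\ge1/4$ for some $U$.*
2. *For $T\ge2$ and $n\ge2\log_2(4N)+1$, there is a QMLM with at most $T$ trainable gates such that every learner given a two-basis training set of size $N$ has $\mathbb E\,D(\hat V,U)^2\ge c\min\{1,T/N^2\}$ for some $U$.*
3. *For $n\ge N\log_2(4N)$, there is a QMLM with at most $2N\log_2(4N)$ trainable gates such that, for the target $I$ and any $N$ product inputs, some $V\in\mathcal V$ has zero training error and $D(V,I)^2\ge2/3$.*

By the third statement and Eq. (2), perfect fits with large prediction error can exist until $N=\tilde\Omega(T)$. They become rare much earlier.

**Corollary 1 (Typical perfect fits generalize).** *Let $\mu$ be any finitely supported distribution on $\mathcal V$. Draw $U\sim\mu$ and a two-basis training set with exact labels. Then draw $U'$ from $\mu$ conditioned on zero training error. This gives $\mathbb E\,D(U',U)^2\le CH/N^2$.*

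## III. Discussion

### A. Impact on specific applications

The quantum Fourier transform has an exact circuit with $\mathcal O(n^2)$ gates. Theorem 3 shows that $\mathcal O(n)$ random product states determine it within the class of all circuits of that size, whatever their layout. Ref. [1] observed linear scaling numerically, against a quadratic prediction. That experiment used only computational-basis inputs and a particular optimizer, so our theorem gives the same scaling without being an analysis of the experiment.

In dynamical simulation, an ansatz of depth $L$ has $T=\mathcal O(nL)$ gates, and the target evolution is usually only close to the ansatz. Equation (5) reduces the sufficient number of product inputs from $\tilde{\mathcal O}(nL)$ to $\tilde{\mathcal O}(\sqrt{nL})$. This is the number of states that a tensor-network compiler has to evolve under the target.

### B. Related work on generalization

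Gil-Fuster et al. [12] argued that uniform bounds do not account for the generalization of quantum models. Theorems 1 and 4 give a rigorous quadratic separation of this kind for unitary learning. Haug and Kim [13] related the required number of training states to the rank of a Fisher information matrix and estimated that number numerically. Theorem 3 gives a bound valid for all architectures, and passes from local to global identifiability. Appendix A compares our results with Ref. [9] and credits the techniques we use.

### C. Limitations and future outlook

Our results concern the amount of data. The learners in Theorems 1 and 2 sum over an exponentially large net, and the decoder in Theorem 3 is also inefficient. We do not claim that gradient descent attains the rate in Eq. (5). The proofs use unitarity and state-valued labels, so they do not apply to classification.

Three questions remain open. First, does the square-root law hold without the flatness condition (3)? Labels reconstructed from polynomially many physical copies need not be flat, so our theorems do not cover that setting. Second, can the right-hand side of Eq. (6) be replaced by $\sqrt H/N$? Third, which architectures need only a constant number of weakly entangled inputs, as seen near the solution in Ref. [1]?

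## IV. Methods

This section outlines the arguments. Complete proofs are in Appendices B and C.

Let $x$ be a $Z$-basis state and $\phi$ an $X$-basis state, so that $|\langle x|\phi\rangle|^2=1/d$. Given a candidate unit vector $a$ for the unknown output $U\phi$, consider the ratio
$$
g(x)=\frac{\langle Ux|a\rangle}{\langle x|\phi\rangle},\qquad \mathbb E_x\,g=\langle U\phi|a\rangle,\qquad\mathbb E_x|g-1|^2=\|a-U\phi\|^2 .
$$
One $Z$-example therefore tests candidate outputs for every $X$-input, with a variance that does not depend on $d$. With $m$ such examples, we can select a good output from about $e^m$ candidates.

The $X$-examples supply the candidates. Together, $m$ of them carry at most $H$ nats of information about an element of $\mathcal C$. At a typical step, the next label thus has only about $H/m$ nats of uncertainty, which leaves about $e^{H/m}$ candidates for a fresh output. Selection succeeds once $m\gg H/m$, with error of order $H/m^2$.

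The selection is made separately for each $\phi$, and only afterwards is a circuit fitted to the selected outputs. A direct selection among the $e^H$ circuits would be exposed to the memorizing circuits of Theorem 4. We implement both stages with exponential weights, which also handles noise. Iterating the construction on residuals gives Theorem 2.

Theorem 3 rests on an infinitesimal form of the same constraint. A Hermitian generator that annihilates one input maps every other input into its orthogonal complement. Each new example therefore removes at least two fewer parameter directions than the one before, until none remain. If any direction survives $N$ examples, the dimension is at least $1+3+\dots+(2N+1)=(N+1)^2$.

## Appendix A: Related Work

The closest earlier result is due to Amsel et al. [9]. They find a near-optimal Frobenius-norm approximation to a matrix $A$ from a finite family $\mathcal F$ using $\tilde{\mathcal O}(\sqrt{\log|\mathcal F|})$ adaptive products with $A$ and $A^{\mathsf T}$. Their idea is that a query on one side either eliminates many candidates or can be simulated from a sketch on the other side. Our two stages follow the same balance.

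Their theorem does not apply to our data, for two reasons. First, it needs the transpose. They prove that forward queries alone require $\Omega(\log|\mathcal F|)$ products for general matrices (see also Ref. [14]). Second, their queries are dense random vectors, which are highly entangled as quantum states. For Haar-random inputs, concentration of measure already makes a single example accurate across the model when $H\ll2^n$. Theorem 4 shows that product inputs behave differently. In our proofs, unitarity and mutual unbiasedness take the place of the transpose and of dense sketches. We also have to recover the phases of the labels.

Lemmas B.1 and B.2 are standard bounds for progressive mixtures and Gibbs posteriors [15, 16], which we reprove for completeness. The ratio $g$ is a form of the Kirkwood–Dirac representation of an operator. The estimator in Appendix C.2 reduces variance in the spirit of Hutch++ [17], and the iteration in Appendix C.4 is a weak regularity argument [18]. A square-root dimension count related to Lemma C.4 appears in the theory of reflexive operator spaces [19]. The first part of Theorem 4 is the no-free-lunch argument of Ref. [7], applied to a subregister.

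## Appendix B: Auxiliary Lemmata

### 1. Statistical learning theory

For a distribution $\pi$ on $\mathcal C$, write $\pi[f]=\sum_V\pi(V)f(V)$. Let $z,z_1,\dots,z_m$ be i.i.d.

**Lemma B.1 (Progressive mixture).** *For a bounded real function $f(V,z)$, let $\pi_t(V)\propto\exp(-\sum_{s<t}f(V,z_s))$ and $\pi=\frac1m\sum_{t=1}^m\pi_t$. For every fixed $W\in\mathcal C$,*
$$
\mathbb E\big[-\log\pi[e^{-f(\cdot,z)}]\big]\le\mathbb Ef(W,z)+H/m .
$$

*Proof.* The normalizing constants telescope:
$$
\prod_{t=1}^m\pi_t[e^{-f(\cdot,z_t)}]=\frac1{|\mathcal C|}\sum_Ve^{-\sum_tf(V,z_t)}\ge e^{-H-\sum_tf(W,z_t)}.
$$
Take $-\frac1m\log$ and then expectations. Since $z_t$ is independent of $\pi_t$, it may be replaced by $z$ in the $t$-th term. Convexity of $-\log$ gives the claim. ∎

**Lemma B.2 (Gibbs posterior).** *Let $\pi$ be fixed and $|f|\le1$. Put $\mu(V)=\mathbb Ef(V,z)$, $v(V)=\mathbb Ef(V,z)^2$, and $\rho(V)\propto\pi(V)\exp(-\sum_{j=1}^mf(V,z_j))$. Then*
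$$
\mathbb E\,\rho[\mu-v]\le-\tfrac1m\log\pi[e^{-m\mu}].
$$

*Proof.* Let $F=\sum_jf(\cdot,z_j)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{-F}\le e^{-m(\mu-v)}$ pointwise on $\mathcal C$. Hence
$$
1\ge\mathbb E\,\pi[e^{-F+m(\mu-v)}]=\mathbb E\big(\pi[e^{-F}]\,\rho[e^{m(\mu-v)}]\big).
$$
Jensen's inequality gives $m\,\mathbb E\rho[\mu-v]\le-\mathbb E\log\pi[e^{-F}]$. The map $F\mapsto\log\pi[e^{-F}]$ is convex, so the right-hand side is at most $-\log\pi[e^{-m\mu}]$. ∎

We write $[u]_b$ for $u$ clipped to the interval $[-b,b]$. Clipping is $1$-Lipschitz, and $(|u|-2b)^2\ge0$ implies
$$
|[u]_b-u|\le u^2/(4b).\tag{B1}
$$

### 2. Semialgebraic geometry

We use the following standard facts [20].

- Sets defined by first-order formulas in real polynomial inequalities are semialgebraic.
- A semialgebraic set of dimension $k$ is a finite union of smooth semialgebraic manifolds, the largest of which has dimension $k$.
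- A semialgebraic subset of a $k$-dimensional semialgebraic manifold either has nonempty interior, or has dimension less than $k$ and measure zero.
- For a semialgebraic map $F$, the set $E_j$ of values whose fiber has dimension $j$ is semialgebraic. If it is nonempty, then $\dim F^{-1}(E_j)=\dim E_j+j$. Sets of dimension zero are finite.

## Appendix C: Analytical Results: Details and Proofs

Throughout, $x$ and $\phi$ denote states of the $Z$ and $X$ bases, and averages over them are uniform. We often use $1/\langle x|\phi\rangle=d\langle\phi|x\rangle$ and
$$
\mathbb E_x\|Ax\|^2=\mathbb E_\phi\|A\phi\|^2=\|A\|_2^2 .
$$

### 1. Aligning the phases of the labels

Represent each label by a unit vector, using any fixed convention. To *align* an example $(\psi,\chi)$ with a reference example $(\psi',\chi')$ from the other basis, multiply $\chi$ by the phase that makes $\langle\chi|\chi'\rangle/\langle\psi|\psi'\rangle$ positive. If this number is zero, leave $\chi$ unchanged.

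Align all $Z$-examples with the first $X$-example. Then align the remaining $X$-examples with the first aligned $Z$-example. Discard these two *anchors*. Conditioned on the anchors, the remaining examples are independent, identically distributed within each basis, and $\kappa$-flat, and their inputs are uniform.

**Lemma C.1.** *For every unitary $V$ there is a phase $\omega$, depending only on $V$ and the first anchor, such that each aligned example satisfies*
$$
\mathbb E\|\chi-\omega V\psi\|^2\le676\,\kappa^2R(V).
$$

*Proof.* For any example, let $\chi^V$ be a representative of its label with $\langle\chi^V|V\psi\rangle\ge0$, and put $e=\chi^V-V\psi$. Then
$$
\|e\|^2=2-2|\langle\chi|V\psi\rangle|\le2\big(1-|\langle\chi|V\psi\rangle|^2\big).
$$
So $\mathbb E\|e\|^2\le s^2:=4R(V)$ in either basis. Define $\omega$ so that the label of the first anchor equals $\omega\chi^V$.

Call $(\mathbb E\|\chi-\omega V\psi\|^2)^{1/2}$ the error of an example. The first anchor has error at most $s$. Suppose that a reference $(\psi',\chi')$ has error $\sigma$, and align a fresh example with it. The number $\zeta=\langle\omega\chi^V|\chi'\rangle/\langle\psi|\psi'\rangle$ satisfies
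$$
\zeta-1=\frac{\langle\omega\chi^V|\chi'-\omega V\psi'\rangle}{\langle\psi|\psi'\rangle}+\frac{\langle e|V\psi'\rangle}{\langle\psi|\psi'\rangle}.
$$
The first term has root mean square at most $\sqrt\kappa\,\sigma$, by flatness of the fresh label. The second has root mean square at most $s$, because $\psi'$ is uniform in a basis and independent of $e$.

For $\zeta\ne0$, the aligned label is $(\zeta/|\zeta|)\,\omega\chi^V$, which lies within $2|\zeta-1|$ of $\omega\chi^V$. This distance bound is trivial for $\zeta=0$. The aligned example therefore has error at most $3s+2\sqrt\kappa\,\sigma$. This gives $5\sqrt\kappa\,s$ for the $Z$-examples and then $13\kappa s$ for the $X$-examples. ∎

For exact labels, take $V=U$. All aligned labels then equal $\omega U\psi$ with one common phase, which we absorb into $U$.

### 2. Prelude: Evaluating a single circuit

We first show how $N^2$ arises for one fixed $V$ and exact labels. Put $W=V^\dagger U$ and $K(x,\phi)=\langle x|W\phi\rangle/\langle x|\phi\rangle$. Then
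$$
\mathbb E_\phi K=\langle x|Wx\rangle,\quad\mathbb E_xK=\langle\phi|W\phi\rangle,\quad\mathbb EK=\tau(W),\quad\mathbb E|K|^2=1 .
$$
From $m$ aligned examples in each basis we can compute
$$
\hat\tau=\frac1m\sum_i\langle x_i|Wx_i\rangle+\frac1m\sum_j\langle\phi_j|W\phi_j\rangle-\frac1{m^2}\sum_{i,j}K(x_i,\phi_j).
$$
Let $K^\circ=K-\mathbb E_xK-\mathbb E_\phi K+\mathbb EK$. Then $\tau(W)-\hat\tau=m^{-2}\sum_{i,j}K^\circ(x_i,\phi_j)$. The function $K^\circ$ has mean zero in each argument separately, so the $m^2$ terms are orthogonal. Also $\mathbb E|K^\circ|^2\le\mathbb E|K|^2$. Therefore
$$
\mathbb E|\hat\tau-\tau(W)|^2\le1/m^2.\tag{C1}
$$

This yields the bound $CH/N$ in Theorem 2. With probability at least $3/4$, the number $1-\min\{1,|\hat\tau|\}^2$ lies within $4/m$ of $D(U,V)^2$. Split the data into $k=\lceil8(H+3)\rceil$ batches and take the median of these numbers. By Hoeffding's inequality and a union bound, the median is this accurate for all $V\in\mathcal C$, except with probability $e^{H-k/8}<0.1$. For other $V\in\mathcal V$, use the nearest point of $\mathcal C$, at an extra cost of $2/N$. Here $m=\Omega(N/H)$, unless $N=\mathcal O(H)$, in which case the bound is trivial.

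The union bound makes this argument useless for $N<H$. The next two subsections avoid it.

### 3. Proof of Theorem 1

**Lemma C.2.** *Suppose we have $m$ independent $\kappa$-flat examples from each basis, identically distributed within each basis, with labels given as vectors. One can compute a matrix $\hat A$ such that, for every fixed $W\in\mathcal C$,*
$$
\mathbb E\|\hat A-W\|_2^2\le48L_Z+32L_X+64\kappa H/m^2,
$$
*where $L_Z$ and $L_X$ are the values of $\mathbb E\|\chi-W\psi\|^2$ in the two bases.*

*Proof.* Put $\lambda=1/(8\kappa)$. Let $\pi$ be the mixture of Lemma B.1, built from the $X$-examples with
$$
f_1(V;\phi,\chi)=2\lambda m\|\chi-V\phi\|^2 .
$$
For each $X$-basis state $\phi$ and each $Z$-example $(x,\chi)$, define
$$
u_\phi(V;x,\chi)=1-\operatorname{Re}\frac{\langle\chi|V\phi\rangle}{\langle x|\phi\rangle}.
$$
Use the $Z$-examples to form one distribution for each $\phi$,
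$$
\rho_\phi(V)\propto\pi(V)\exp\Big(-\lambda\sum_{j=1}^m\big[u_\phi(V;x_j,\chi_j)\big]_{4\kappa}\Big),
$$
and define $\hat A$ on the $X$ basis by $\hat A\phi=\sum_V\rho_\phi(V)\,V\phi$.

Write $r_\phi(V)=\|(V-W)\phi\|$. By convexity,
$$
\|\hat A-W\|_2^2\le\mathbb E_\phi\,\rho_\phi[r_\phi^2].\tag{C2}
$$

*Step 1: the mixture gives weight to good outputs.* The triangle inequality gives $\lambda mr_\phi(V)^2\le f_1(V)+f_1(W)$ for any label $\chi$. Hence
$$
-\log\pi[e^{-\lambda mr_\phi^2}]\le f_1(W)-\log\pi[e^{-f_1}].
$$
Average over a fresh $X$-example and apply Lemma B.1:
$$
\mathbb E\,\mathbb E_\phi\big[-\log\pi[e^{-\lambda mr_\phi^2}]\big]\le4\lambda mL_X+H/m.\tag{C3}
$$

*Step 2: the $Z$-examples test outputs.* Fix $\phi$, and abbreviate $r=r_\phi(V)$ and $u(V)=u_\phi(V;x,\chi)$. In this step, expectations are over one $Z$-example. Define
$$
A=d\,\mathbb E|\chi\rangle\langle x|,\qquad b_\phi=(A-W)\phi,\qquad\nu_\phi=d\,\mathbb E|\langle\chi-Wx|W\phi\rangle|^2,
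$$
and put $w_\phi=2\|b_\phi\|^2+\nu_\phi$. Since $Ax=\mathbb E[\chi\mid x]$, we have $\mathbb E_\phi\|b_\phi\|^2=\|A-W\|_2^2\le L_Z$. Since the vectors $W\phi$ form an orthonormal basis, $\mathbb E_\phi\nu_\phi=L_Z$. Thus
$$
\mathbb E_\phi w_\phi\le3L_Z.\tag{C4}
$$

Unitarity gives $\langle Wx|W\phi\rangle=\langle x|\phi\rangle$, so $\mathbb Eu(W)^2\le\nu_\phi$. Flatness gives
$$
\mathbb E\big(u(V)-u(W)\big)^2\le d\,\mathbb E|\langle\chi|(V-W)\phi\rangle|^2\le\kappa r^2,\tag{C5}
$$
and therefore $\mathbb Eu(V)^2\le2\kappa r^2+2\nu_\phi$. Because $V\phi$ and $W\phi$ are unit vectors,
$$
\mathbb E[u(V)-u(W)]=-\operatorname{Re}\langle A\phi|(V-W)\phi\rangle=\tfrac12r^2-\operatorname{Re}\langle b_\phi|(V-W)\phi\rangle .
$$
The last term has modulus at most $r^2/8+2\|b_\phi\|^2$. By Eq. (B1), clipping both $u(V)$ and $u(W)$ at $4\kappa$ changes this mean by at most
$$
\frac{2\kappa r^2+3\nu_\phi}{16\kappa}\le\frac{r^2}8+\nu_\phi .
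$$
So $\Delta(V)=[u(V)]_{4\kappa}-[u(W)]_{4\kappa}$ satisfies
$$
\big|\mathbb E\Delta-\tfrac12r^2\big|\le\tfrac14r^2+w_\phi,\qquad\mathbb E\Delta^2\le\kappa r^2,\qquad|\Delta|\le8\kappa.\tag{C6}
$$

*Step 3: combining the two stages.* Condition on the $X$-examples, so that $\pi$ is fixed. Subtracting the term for $W$ in the exponent does not change $\rho_\phi$. Hence $\rho_\phi$ is the posterior of Lemma B.2 for $f=\lambda\Delta$, and $|f|\le1$. Equation (C6) and $\lambda\kappa=1/8$ give
$$
\mu-v\ge\lambda(r^2/8-w_\phi),\qquad\mu\le\lambda(r^2+w_\phi).
$$
Lemma B.2 then yields
$$
\mathbb E\,\rho_\phi[r_\phi^2]\le16w_\phi-\frac8{\lambda m}\log\pi[e^{-\lambda mr_\phi^2}].
$$
Average over $\phi$ and over the $X$-examples, and insert Eqs. (C2)–(C4). ∎

*Proof of Theorem 1.* The learner aligns the labels, computes $\hat A$ with $m=N/2-1\ge N/4$, and returns an element $\hat V\in\mathcal C$ closest to $\hat A$ in $\|\cdot\|_2$.

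Fix $V\in\mathcal V$ and condition on the anchors. Let $\omega$ be as in Lemma C.1, and choose $W\in\mathcal C$ with $\|W-\omega V\|\le1/N$. Then
$$
D(\hat V,V)\le\|\hat V-\omega V\|_2\le2\|\hat A-W\|_2+1/N .
$$
Apply Lemma C.2 and average over the anchors. By Lemma C.1, the averages of $L_Z$ and $L_X$ are at most $1352\kappa^2R(V)+2/N^2$. This proves Eq. (4). Equation (5) follows with $\kappa=1$ from Eqs. (1) and (2) and the triangle inequality for $D$. ∎

### 4. Proof of Theorem 2

It remains to prove the bound $C(H/N^2)^{1/6}$. For a matrix $E$, define the convex function
$$
\gamma(E)=\max_{V\in\mathcal C}\operatorname{Re}\tau(E^\dagger V).
$$

**Lemma C.3.** *Let $\|E\|\le2$. From the action of $E$ on $m$ independent uniform states of each basis, one can compute $B$ with $\|B\|_2\le1$ and*
$$
\mathbb E\operatorname{Re}\tau(E^\dagger B)\ge\gamma(E)-7\sqrt H/m .
$$

*Proof.* Put $\lambda=\sqrt H/m$ and $a_\phi(V)=\operatorname{Re}\langle E\phi|V\phi\rangle$, so that $\mathbb E_\phi a_\phi(V)=\operatorname{Re}\tau(E^\dagger V)$. Apply Lemma B.1 to the $X$-examples with $f=-\lambda ma_\phi$, taking $W$ to be a maximizer in $\gamma(E)$. The resulting mixture satisfies
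$$
\mathbb E\,\mathbb E_\phi\frac1{\lambda m}\log\pi[e^{\lambda ma_\phi}]\ge\gamma(E)-\frac H{\lambda m^2}=\gamma(E)-\lambda .
$$

For fixed $\phi$, let $g(V,x)=\operatorname{Re}\big(\langle Ex|V\phi\rangle/\langle x|\phi\rangle\big)$. Then $\mathbb E_xg=a_\phi(V)$ and $\mathbb E_xg^2\le\|E^\dagger V\phi\|^2\le4$. Let $\rho_\phi$ be the posterior of Lemma B.2, built from the $Z$-examples with $f=-[\lambda g]_1$. Equation (B1) gives $|\mu+\lambda a_\phi|\le\lambda^2$, and we have $v\le4\lambda^2$. Therefore, conditioned on $\pi$,
$$
\mathbb E\,\rho_\phi[a_\phi]\ge\frac1{\lambda m}\log\pi[e^{\lambda ma_\phi}]-6\lambda .
$$
Set $B\phi=\sum_V\rho_\phi(V)V\phi$. Then $\|B\phi\|\le1$ and $\operatorname{Re}\tau(E^\dagger B)=\mathbb E_\phi\rho_\phi[a_\phi]$. Combining the two displays proves the claim. ∎

Now align the labels and split them into $k$ batches, each with $m$ examples per basis. Start from $A_1=0$. In round $t$, the action of $E_t=U-A_t$ on the inputs of batch $t$ is known, and Lemma C.3 gives a matrix $B_t$. Let $A_{t+1}$ be the $\|\cdot\|_2$-projection of $A_t+k^{-1/2}B_t$ onto the convex set $\{A:\|A\|\le1\}$.

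This set contains $U$, so the projection does not increase the distance to $U$. Hence $\|E_t\|\le2$ in every round, and
$$
\|E_{t+1}\|_2^2\le\|E_t\|_2^2-2k^{-1/2}\operatorname{Re}\tau(E_t^\dagger B_t)+1/k .
$$
Summing over $t$ and using $\|E_1\|_2=1$ gives $\frac1k\sum_t\operatorname{Re}\tau(E_t^\dagger B_t)\le k^{-1/2}$.

Let $\bar A=\frac1k\sum_{t=1}^kA_t$. The inputs of batch $t$ are independent of $E_t$, so Lemma C.3 and convexity of $\gamma$ imply
$$
\mathbb E\,\gamma(U-\bar A)\le k^{-1/2}+7\sqrt H/m.\tag{C7}
$$

Define $\tilde R(V)=1-|\tau(\bar A^\dagger V)|^2$. The set $\mathcal V$ is closed under phases and $\mathcal C$ is a $1/N$-net of it. So for all $V\in\mathcal V$,
$$
|\tilde R(V)-D(U,V)^2|\le2\big|\tau\big((U-\bar A)^\dagger V\big)\big|\le2\gamma(U-\bar A)+4/N .
$$
We may assume that $N^2/H$ exceeds a large constant, since the claim is otherwise trivial. Take $k=\lfloor(N^2/H)^{1/3}\rfloor$ and $m=\lfloor(N/2-1)/k\rfloor$. Both terms in Eq. (C7) are then $\mathcal O((H/N^2)^{1/6})$, and Markov's inequality gives the bound with probability $0.9$.

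Choosing between this construction and that of Appendix C.2, according to the values of $H$ and $N$, proves Theorem 2. ∎

### 5. Proof of Theorem 3

Normalization plays no role here, so we work with the vectors $\psi(z)$. "Almost every" refers to Lebesgue measure.

**Lemma C.4.** *Let $\mathcal L$ be a real vector space of Hermitian matrices with $\dim\mathcal L<(m+1)^2$. For almost every $z_1,\dots,z_m$, no nonzero $A\in\mathcal L$ annihilates all of the vectors $\psi(z_i)$.*

*Proof.* All dimensions are real. We first show that, for a fixed real subspace $F\subset\mathbb C^d$ and almost every $z$,
$$
\dim\{w\in F:\langle w|\psi(z)\rangle=0\}\le\max\{\dim F-2,0\}.\tag{C8}
$$
For $w\ne0$, the polynomial $\langle w|\psi(z)\rangle$ is nonzero, because the image of $\psi$ spans $\mathbb C^d$. This settles the case $\dim F\le1$.

Otherwise, take $w_1,w_2\in F$ linearly independent over $\mathbb R$, and put $q_i(z)=\langle w_i|\psi(z)\rangle$. Suppose that $\operatorname{Im}(q_1\bar q_2)$ vanishes identically. Then $q_1/q_2$ is holomorphic and real-valued on some ball, so it equals a real constant $t$. This forces $w_1=tw_2$, a contradiction. Hence $\operatorname{Im}(q_1\bar q_2)\ne0$ almost everywhere. At such points, $w\mapsto\langle w|\psi(z)\rangle$ has real rank two on $F$, which proves Eq. (C8).

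Let $r(\mathcal L)=\max_z\dim\mathcal L\psi(z)$. The maximum is attained almost everywhere, and it is positive unless $\mathcal L=0$. Put $\mathcal L_z=\{A\in\mathcal L:A\psi(z)=0\}$. For $A\in\mathcal L_z$ and any $z'$, Hermiticity gives $\langle A\psi(z')|\psi(z)\rangle=0$. Apply Eq. (C8) with $F=\mathcal L\psi(z')$ and use Fubini's theorem. For almost every $z$,
$$
r(\mathcal L_z)\le\max\{r(\mathcal L)-2,0\},\qquad\dim\mathcal L_z=\dim\mathcal L-r(\mathcal L).
$$

Iterate this to obtain $\mathcal L=\mathcal L_0\supset\mathcal L_1\supset\dots\supset\mathcal L_m$. If $\mathcal L_m\ne0$, then $r(\mathcal L_{m-j})\ge2j+1$ for $0\le j\le m$. It follows that $\dim\mathcal L\ge\sum_{j=0}^m(2j+1)=(m+1)^2$, contrary to the assumption. ∎

Put $m=\lfloor\sqrt p\rfloor$. It suffices to treat $N=m+1$. For a semialgebraic set $\mathcal Y$ of unitaries, call $U\in\mathcal Y$ *ambiguous* if, for a set of $(z_1,\dots,z_N)$ of positive measure, some $V\in\mathcal Y\setminus\{U\}$ satisfies $V\psi(z_i)=U\psi(z_i)$ for all $i$.

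Let $\mathcal Y'$ be the set of ambiguous elements. It is semialgebraic, because positive measure is here equivalent to nonempty interior. If $\mathcal Y$ is closed under phases, so is $\mathcal Y'$.

**Lemma C.5.** *If $\mathcal Y$ is nonempty and has dimension $k\le p$, then $\mathcal Y'$ is empty or has dimension less than $k$.*

*Proof.* Suppose not. Then $\mathcal Y'$ contains a smooth semialgebraic manifold $\mathcal M$ of dimension $k$. For $\mathbf z=(z_1,\dots,z_m)$, define $F_{\mathbf z}(V)=(V\psi(z_i))_{i\le m}$ on $\mathcal Y$.

The tangent space of $\mathcal M$ at $U$ is $iU\mathcal L$, where $\mathcal L$ is a $k$-dimensional space of Hermitian matrices. By Lemma C.4 and Fubini's theorem, for almost every $\mathbf z$, the restriction $F_{\mathbf z}|_{\mathcal M}$ is an immersion at almost every point.

Fix such a $\mathbf z$. The values of $F_{\mathbf z}$ whose fiber in $\mathcal Y$ is infinite form a set of dimension at most $k-1$. Near a point of immersion, $F_{\mathbf z}|_{\mathcal M}$ is injective, so the preimage of this set has measure zero there. Hence almost every $U\in\mathcal M$ lies in a finite fiber of $F_{\mathbf z}$.

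By Fubini's theorem, some $U\in\mathcal M$ lies in a finite fiber for almost every $\mathbf z$. Each of the finitely many other elements $V$ of that fiber satisfies $(V-U)\psi(z_N)\ne0$ for almost every $z_N$. So $U$ is not ambiguous, which contradicts $\mathcal M\subset\mathcal Y'$. ∎

*Proof of Theorem 3.* The set $\mathcal V$ is a finite union of polynomial images of $U(1)\times SU(4)^T$. It is therefore semialgebraic, with $p\le15T+1$. Define $\mathcal V_0=\mathcal V$ and $\mathcal V_{j+1}=\mathcal V_j'$. These sets are nested and closed under phases. By Lemma C.5, they become empty after finitely many steps.

Suppose that $V$ has zero training error, so that $V\psi(z_i)=\omega_iU\psi(z_i)$ for some phases $\omega_i$. Almost surely no two inputs are orthogonal. Preservation of inner products then forces all $\omega_i$ to be equal. So a phase multiple of $V$ agrees with $U$ on the inputs as vectors.

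The decoder finds the largest $j$ for which $\mathcal V_j$ contains an element with zero training error, and returns such an element. The target lies in $\mathcal V_i\setminus\mathcal V_{i+1}$ for some $i$. Almost surely, the only elements of $\mathcal V_i$ with zero training error are its phase multiples, and none of these lies in $\mathcal V_{i+1}$. This proves the first statement.

For the second statement, it suffices to show that almost every target lies outside $\mathcal V_1$. For a fixed architecture, the parameter map $U(1)\times SU(4)^T\to\mathcal V$ is surjective, semialgebraic and analytic, and its domain is connected. Its differential therefore has rank $p$ on a dense open set. If the preimage of $\mathcal V_1$ had positive measure, it would contain an open set, whose image has dimension $p$. This contradicts Lemma C.5. ∎

### 6. Proofs of Theorem 4 and Corollary 1

Let $U$ and $U'$ be random targets that produce the same training set $S$, and suppose that $(U,S)$ and $(U',S)$ have the same law. Since $D(U,U')^2\le2D(\hat V,U)^2+2D(\hat V,U')^2$, every learner satisfies
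$$
\mathbb E\,D(\hat V,U)^2\ge\tfrac14\,\mathbb E\,D(U,U')^2.\tag{C9}
$$
The pair in Corollary 1 has this property, so the corollary follows from Eqs. (C9) and (4).

*First statement.* There is a fixed architecture with $\mathcal O(4^k)$ gates that implements every $k$-qubit unitary [21]. Take the largest $k\le n$ permitted by $T$, and choose $c$ so that $N\le2^{k-1}$. Let $U$ be Haar random on the first $k$ qubits.

The inputs are product states, so their factors on these qubits span at most $2^{k-1}$ dimensions. Let $J$ be a traceless reflection on the $k$ qubits that fixes this span and depends only on the inputs. Then $U'=UJ$ is also Haar random given the inputs, gives the same labels, and has $D(U,U')=1$. Apply Eq. (C9).

*Second statement.* Choose $K=2^k$ with $2N\le K<4N$. Take two registers of $k$ qubits and one further qubit. Let $s=\min\{\lfloor T/2\rfloor,K^2/2\}$, and fix $s$ distinct pairs $(x_t,\phi_t)$, where $x_t$ is a $Z$-basis state of the first register and $\phi_t$ is an $X$-basis state of the second. The projectors
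$$
\Pi_t=|x_t\rangle\langle x_t|\otimes|\phi_t\rangle\langle\phi_t|\otimes I
$$
are mutually orthogonal, with $\tau(\Pi_t)=1/K^2$.

Let the fixed gate $F_t$ apply Pauli $X$ to the further qubit, controlled on $\Pi_t$. The architecture is $\prod_tg_tF_tg_t'F_t$, with trainable gates $g_t,g_t'$ on that qubit. Setting $g_t=g_t'=Z^{b_t}$ with $b_t\in\{0,1\}$ gives
$$
U_b=I-2\sum_tb_t\Pi_t .
$$

Let $b$ be uniform. Call $t$ *hidden* if $\Pi_t$ annihilates every training input. An input from either basis survives $\Pi_t$ with probability $1/K$, so the number $h$ of hidden indices has $\mathbb Eh\ge s/2$. Let $b'$ be $b$ with all hidden bits flipped. Then $U_b$ and $U_{b'}$ give the same labels and have the same law given the inputs. Since $2h/K^2\le1$,
$$
D(U_b,U_{b'})^2=1-(1-2h/K^2)^2\ge2h/K^2 .
$$
Equation (C9) gives the lower bound $s/(4K^2)\ge\min\{T/(192N^2),\,1/8\}$.

*Third statement.* Again choose $k$ with $2N\le2^k<4N$. Take $N$ disjoint blocks of $k$ qubits, and put
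$$
Q=\bigotimes_{i=1}^N\big(I-|0^k\rangle\langle0^k|\big)_{\text{block }i}.
$$
The architecture is the fixed gate $I-2Q$ between two layers of trainable single-qubit gates on the blocks, followed by a second copy of the fixed gate $I-2Q$. It has $2Nk$ trainable gates, but to keep the second copy from acting on the memorized inputs we instead make the reflection switchable, as follows.

The last qubit of each block is acted on by two adjacent layers, and single-qubit gates on different qubits of one layer can be merged in pairs into two-qubit gates. For $N\ge2$ we have $k\ge2$, so the two layers need only $2\lceil Nk/2\rceil\le2Nk-2$ trainable gates. This leaves two trainable gates to spare. Write $I-2Q=R_1R_2$, where $R_1$ and $R_2$ are traceless reflections. This is possible when $Q$ has even rank: on each of the two eigenspaces of $Q$, let $R_1$ be any traceless reflection, and set $R_2=R_1(I-2Q)$. If $Q$ has odd rank, first replace it by a subprojector of rank one less.

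Each $R_j$ equals $F_jZ_1F_j^\dagger$ for a fixed unitary $F_j$, where $Z_1$ is Pauli $Z$ on the first qubit. The final architecture is
$$
L\,\big(F_1g_1F_1^\dagger\big)\big(F_2g_2F_2^\dagger\big)\,L',
$$
with trainable layers $L,L'$ and trainable gates $g_1,g_2$ on the first qubit. It has at most $2Nk$ trainable gates, and it implements $I$ when all of them are the identity.

Given product inputs $\psi_1,\dots,\psi_N$, let $L$ map $|0^k\rangle$ on block $i$ to the factor of $\psi_i$ on that block. Set $L'=L^\dagger$ and $g_1=g_2=Z$, so that $V=L(I-2Q)L^\dagger$. Then $QL^\dagger\psi_i=0$, and hence $V\psi_i=\psi_i$ for every $i$.

Before the rank adjustment, $\tau(Q)=(1-2^{-k})^N\in[\tfrac12,e^{-1/4}]$. The adjustment lowers this by at most $1/d\le1/16$. Therefore $|\tau(V)|\le2e^{-1/4}-1$, and
$$
D(V,I)^2\ge1-(2e^{-1/4}-1)^2>\tfrac23 .
$$
For $N=1$, a single trainable gate suffices: take the traceless reflection on the first qubit that fixes the first factor of $\psi_1$. ∎
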